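\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\title{On the Trade-off Between Magnitude and Extent in Ultrametric Stability: Exact Exponents and Matching Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subdominant (single-linkage) ultrametric does not amplify entrywise noise, but one edited dissimilarity can change $\Theta(n^2)$ of its entries. We determine how far any hierarchical clustering method can improve the second property by relaxing the first. Suppose that a randomized method sends every input within $\delta$ of an ultrametric to an output within $K\delta$ of it. We prove that the least achievable expected number of changed entries per edit is
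\[
n^{1+1/(2^j-1)},\qquad j=\lfloor (K+1)/2\rfloor,
\]
up to polylogarithmic factors, uniformly in $K$. Thus single linkage has optimal order for every $K<3$. The optimum drops to $n^{4/3}$ at $K=3$, to $n^{8/7}$ at $K=5$, and so on. It becomes nearly linear only at $K\sim2\log_2\log n$. The same arguments give the sensitivity exponent of $\ell_\infty$ ultrametric fitting at every approximation ratio. We also construct a retraction onto the ultrametrics that is $O(j^2)$-Lipschitz in the sup norm on all inputs and has Hamming--Lipschitz constant $O(n^{1+1/(2^j-1)})$.
\end{abstract}

\tableofcontents

\section{Introduction}

A hierarchical clustering method turns a dissimilarity $d$ on $n$ points into a dendrogram, or equivalently an ultrametric. Single linkage returns the subdominant ultrametric $u_d$. It leaves ultrametric inputs unchanged and satisfies $\|u_d-u_{\tilde d}\|_\infty\le\|d-\tilde d\|_\infty$. Carlsson and M\'emoli \cite{CM} developed the stability theory of this map in Gromov--Hausdorff form, and Dey, Rossi and Sidiropoulos \cite{DRS} rely on its stability to cluster data that change over time.

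Mazumder, Roy and Rathore \cite{MRR} pointed out that such inequalities control the \emph{magnitude} of a change but not its \emph{extent}, the number of entries that move. They bounded $\|u_d-u_{\tilde d}\|_0$ through the cuts of the minimum spanning tree (MST). They also showed that one edit can change $\Theta(n^2)$ entries.

\subsection{Gaps in Earlier Theory and Motivation}

These results concern one operator, which is as good as possible in magnitude and as bad as possible in extent. They leave open whether the first property causes the second. Data may contain small errors everywhere together with a few gross errors, so one would like a method that is stable in both senses, or a proof that none exists.

We find the whole frontier between the two notions, up to logarithmic factors. It is a staircase whose steps lie at the odd integers (Table~\ref{tab}).

\begin{table}[ht]
\centering\small
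\begin{tabular}{llll}
\toprule
Method & Noise amplification & Changes per edit & Reference\\
\midrule
Single linkage & $1$ & $\Theta(n^2)$ & \cite{CM,MRR}\\
Best possible & $1\le K<3$ & $\Theta(n^2)$ & Theorem~\ref{thm:lower}\\
Best possible & $3\le K<5$ & $\tilde\Theta(n^{4/3})$ & Corollary~\ref{cor:stair}\\
Best possible & $5\le K<7$ & $\tilde\Theta(n^{8/7})$ & Corollary~\ref{cor:stair}\\
Best possible & $2j-1\le K<2j+1$ & $\tilde\Theta(n^{1+1/(2^j-1)})$ & Corollary~\ref{cor:stair}\\
Lipschitz on all inputs & $O(j^2)$ & $O(n^{1+1/(2^j-1)})$ & Theorem~\ref{thm:lip}\\
\bottomrule
\end{tabular}
\caption{Magnitude against extent. A tilde hides powers of $\log n$.}\label{tab}
\end{table}

\subsection{Fitting, Sensitivity and Sampling in Related Work}

An $\ell_\infty$-nearest ultrametric can be computed exactly \cite{FKW}, and one is obtained by adding a constant to $u_d$ \cite{CF}. An $\ell_0$-nearest ultrametric can be approximated within a constant factor \cite{CFLM}. Yim \cite{Yim} bounds the mean error of a hierarchy built from random seeds. These are guarantees on the fit to a single input. The sensitivity of randomized algorithms was studied by Varma and Yoshida \cite{VY}. Li, He, Bai and Peng \cite{LHBP} treat hierarchical $k$-median clustering under deletion of a random point. We know of no earlier method with bounded noise amplification and a subquadratic Hamming--Lipschitz constant.

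Several of our tools have earlier sources. Nested samples with doubly exponential rates, and the exponent $1+1/(2^j-1)$, occur in the emulators of Thorup and Zwick \cite{TZ}. We adjust the rates geometrically, as in \cite{HP}. Growing clusters until they meet a seed is the watershed construction \cite{CBNC}, and the word \emph{pond} comes from invasion percolation \cite{BJV}. Our decomposition of the MST follows the idea of top trees \cite{AHLT} and history-independent tree contraction \cite{ABHVW}. The repeated subdivision in the lower bound recalls the logarithmic loss in Gromov's tree approximation \cite{Gromov}. We prove the forms of these tools that we use.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A lower bound for every method.} Amplification below $2j+1$ forces $\Omega_j(n^{1+1/(2^j-1)})$ changes per edit, with no restriction on running time (Theorem~\ref{thm:lower}).
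\item \textbf{A matching method.} Single linkage on $j$ nested samples, joined by a stable assignment of points to samples, attains this exponent with amplification $2j-1$ (Theorem~\ref{thm:upper}).
\item \textbf{Approximation against sensitivity.} We obtain the optimal exponent for $\ell_\infty$ ultrametric fitting at every approximation ratio (Corollary~\ref{cor:stair}).
\item \textbf{Both Lipschitz properties at once.} For every $\varepsilon>0$, one method is $O_\varepsilon(1)$-Lipschitz in the sup norm and $O(n^{1+\varepsilon})$-Lipschitz in expected Hamming distance (Theorem~\ref{thm:lip}).
\end{itemize}

\emph{Full proofs are in the appendices.}

\section{Notation, Assumptions, and Preliminaries}

Let $V=\{1,\dots,n\}$ with $n\ge3$. A dissimilarity is a symmetric function $d:V^2\to\mathbb R_{\ge0}$ with zero diagonal. It is an ultrametric if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all triples; zero distances are allowed. The count $\|\cdot\|_0$ is over unordered pairs. The value $u_d(x,y)$ is the minimum, over paths from $x$ to $y$, of the largest dissimilarity on the path. Logarithms have base two. We write $t_+=\max\{t,0\}$ and
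\[
\gamma_j=\frac1{2^j-1},\qquad \nu(d)=\|d-u_d\|_\infty,\qquad
\opt(d)=\min_{u\text{ ultrametric}}\|d-u\|_\infty .
\]

\begin{definition}[Magnitude and extent]
A \emph{method} $\A$ maps a dissimilarity and a random seed to an ultrametric. It has \emph{magnitude constant} $K$ if, for every seed, every $d$ and every ultrametric $u$,
\[
\|\A(d)-u\|_\infty\le K\|d-u\|_\infty .
\]
It has \emph{extent constant} $L$ if, for all $d,\tilde d$, using the same seed on both,
\[
\E\|\A(d)-\A(\tilde d)\|_0\le L\|d-\tilde d\|_0 .
\]
Let $L_n(K)$ be the infimum of the extent constants of methods with magnitude constant $K$. A method is an \emph{$\alpha$-approximation} if $\|\A(d)-d\|_\infty\le\alpha\,\opt(d)$ for every seed and every $d$.
\end{definition}

A method with a finite magnitude constant fixes every ultrametric. A method that fixes ultrametrics and is $K$-Lipschitz in the sup norm has magnitude constant $K$. An $\alpha$-approximation has magnitude constant $\alpha+1$.

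\begin{assumption}
Ties between edges are broken by a fixed order, so all MSTs are unique.
\end{assumption}

\subsection{Two Standard Facts}

\begin{lemma}\label{lem:std}
\begin{itemize}
\item[(i)] The value $u_d(x,y)$ is the largest weight on the MST path from $x$ to $y$. Editing one entry changes the MST by at most one exchange of edges.
\item[(ii)] If $u$ is an ultrametric and $\|d-u\|_\infty\le\delta$, then $\|u_d-u\|_\infty\le\delta$ and $\nu(d)\le2\delta$.
\end{itemize}
\end{lemma}

\subsection{Ponds and Nested Samples}\label{sec:ponds}

Let $\varnothing\ne S\subseteq W\subseteq V$, and let $v$ be the subdominant ultrametric of $d|_W$. For $x\in W$, put
\[
r(x)=\min_{p\in S}v(x,p).
\]
A point $p\in S$ attaining this minimum is an \emph{anchor} of $x$. The \emph{pond} of $x$ is $\{x\}\cup\{y\in W:v(x,y)<r(x)\}$. It is the single-linkage cluster of $x$ just before that cluster meets $S$.

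\begin{lemma}[Ponds]\label{lem:pond}
The ponds partition $W$, and the points of a pond have the same value of $r$ and the same anchors. Suppose that $d$ and $\tilde d$ differ only on the pair $f$.
\begin{itemize}
\item[(i)] If the $d$-pond of $x$ is disjoint from $f$, then $\tilde r(x)\ge r(x)$.
\item[(ii)] If both ponds of $x$ are disjoint from $f$, then they coincide, $\tilde r(x)=r(x)$, and $\tilde v=v$ on this pond.
\end{itemize}
\end{lemma}

An \emph{anchor map} $\pi:W\to S$ sends each point to one of its anchors and is constant on ponds. Given an ultrametric $u$ on $S$, define
\begin{equation}\label{eq:ext}
u^\pi(x,y)=\begin{cases}
v(x,y)&\text{if $x,y$ share a pond},\\
\max\{r(x),r(y),u(\pi x,\pi y)\}&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}[Extension without loss]\label{lem:ext}
The function $u^\pi$ is an ultrametric on $W$. If $v\le u\le v+c$ on $S$, then $v\le u^\pi\le v+c$ on $W$.
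\end{lemma}

Both of our methods use the following samples. Given $j\ge1$ and $\beta\ge2$, put $g=n^{\gamma_j}$ and
\[
p_i=\beta^{-(j-i)}g^{\,1-2^{j-i}}\qquad(0\le i\le j).
\]
These rates increase with $i$ and satisfy
\begin{equation}\label{eq:rates}
p_0\le\frac1n,\qquad p_j=1,\qquad \frac{p_i^2}{p_{i-1}}=g\,\beta^{\,1-(j-i)}.
\end{equation}
Choose a uniform root $o\in V$ and independent uniform labels $\xi_x\in[0,1]$. Set
\[
S_0=\{o\},\qquad S_i=\{o\}\cup\{x:\xi_x\le p_i\}\quad(1\le i\le j).
\]
Thus $S_j=V$. Let $v_i$ be the subdominant ultrametric of $d|_{S_i}$. \emph{Level $i$} refers to the pair $(S,W)=(S_{i-1},S_i)$.

\section{The Magnitude--Extent Frontier}

We begin with the obstruction. A method with small extent constant cannot let a few entries between small groups alter the distances between much larger groups. An adversary can therefore connect two large groups by a shorter route through small ones, and the method must overestimate some edge of that route. The adversary then repeats this on that edge with still smaller groups. Each round adds one unit of error, while the input stays within $1/2$ of an ultrametric.

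\begin{theorem}[Lower bound for every method]\label{thm:lower}
Let $j\ge1$. Suppose that a method has magnitude constant $K<2j+1$, or is an $\alpha$-approximation with $\alpha<2j$. Then its extent constant satisfies
\[
L\ge\max\left\{n-1,\ \frac{n^{1+\gamma_j}}{80\cdot3^j}\right\}.
\]
\end{theorem}

\noindent\textbf{Remark.} \emph{The proof uses only metric inputs. It also applies when the two outputs may be coupled optimally for each pair of inputs, that is, when extent is measured in earth mover's distance.}

\medskip
To match the bound we use \emph{nested single linkage}. Start with $A_1=v_1$. For $i=2,\dots,j$, choose an anchor map $\pi_i$ at level $i$ and put
\[
A_i=(A_{i-1})^{\pi_i}.
\]
Return $A_j$. For $j=1$ this is ordinary single linkage.

Any choice of anchor maps gives the desired magnitude bound, but the extent bound needs a careful choice. Suppose, for example, that the MST is a star and that each point is assigned to the first sample reached by Prim's algorithm started there. Almost every point then has the same anchor, and one edit can move them all. The next lemma spreads the assignments and keeps them stable.

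When comparing two inputs, call $x$ \emph{disturbed} if its pond, the restriction of $v$ to its pond, $r(x)$, or $\pi(x)$ differs between them.

\begin{lemma}[Stable anchors]\label{lem:anchor}
There are an absolute constant $C$ and a randomized rule that always produces an anchor map from $(S,W,d|_W)$, with the following property. Put $\Lambda=C\log^3n$. Fix $W\ni o$, a rate $\rho\in(0,1]$, and inputs $d,\tilde d$ that differ in at most one entry. Let $S$ contain $o$, and each other point of $W$ independently with probability $\rho$. Run the rule on both inputs with the same seed. With probability at least $1-n^{-3}$:
\begin{itemize}
\item[(i)] every fibre of $\pi$ has at most $\Lambda/\rho$ points;
\item[(ii)] at most $\Lambda/\rho$ points are disturbed.
\end{itemize}
\end{lemma}

An edit is visible at level $i$ with probability about $p_i^2$, and it then moves about $1/p_{i-1}$ points of $V$. The rates in \eqref{eq:rates} balance these costs.

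\begin{theorem}[Nested single linkage]\label{thm:upper}
For every $j\ge1$ there is a method $\A$, running in expected polynomial time, with the following properties.
\begin{itemize}
\item[(i)] For every seed and input, $u_d\le\A(d)\le u_d+(j-1)\nu(d)$. In particular, $\A$ has magnitude constant $2j-1$.
\item[(ii)] If $\|d-\tilde d\|_0=k$, then $\A(d)$ and $\A(\tilde d)$ agree on all pairs in $V\setminus M$, for a random set $M$ with $\E|M|=O(k\,n^{\gamma_j}\log^6n)$. In particular, $\A$ has extent constant $O(n^{1+\gamma_j}\log^6n)$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The two theorems have the same exponents and the same thresholds.

\begin{corollary}[The staircase]\label{cor:stair}
There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $j=\lfloor(K+1)/2\rfloor$,
\[
c\,\frac{n^{1+\gamma_j}}{\log^2n}\le L_n(K)\le C\,n^{1+\gamma_j}\log^6n .
\]
For every $\alpha\ge1$, the same bounds hold for the least extent constant of an $\alpha$-approximation, with $j=\lfloor\alpha/2\rfloor+1$. Magnitude constant $(2+o(1))\log\log n$ is necessary and sufficient for extent constant $n(\log n)^{O(1)}$.
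\end{corollary}

\noindent\textbf{Remark.} \emph{Single linkage is a $2$-approximation. Nested single linkage with $j=2$ has the same approximation guarantee, and it lowers the extent constant from $\Theta(n^2)$ to $\tilde\Theta(n^{4/3})$.}

\medskip
Nested single linkage is stable around every ultrametric, but it need not be continuous at other inputs, because an anchor can switch at a tie. Our second method replaces the choice of anchors by a gradual movement of rows of $d$. It has the sup-norm Lipschitz property for arbitrary pairs of inputs, and it has no logarithmic loss.

\begin{theorem}[Simultaneous Lipschitz bounds]\label{thm:lip}
For every $j\ge1$ there is a polynomial-time method $\A$ that fixes every ultrametric and has the following properties.
\begin{itemize}
\item[(i)] For every seed and all $d,\tilde d$, we have $\|\A(d)-\A(\tilde d)\|_\infty\le236j^2\|d-\tilde d\|_\infty$.
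\item[(ii)] If $\|d-\tilde d\|_0=k$, then the outputs agree on all pairs in $V\setminus M$, for a random set $M$ with $\E|M|\le100k\,n^{\gamma_j}$. In particular, $\A$ has extent constant $100n^{1+\gamma_j}$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} \emph{With $j=\lceil\log\log n\rceil+1$, an edit moves $O(1)$ points in expectation, and the sup-norm constant is $O((\log\log n)^2)$. By Theorem~\ref{thm:lower}, this linear extent constant has optimal order and requires a sup-norm constant $\Omega(\log\log n)$.}

\medskip
Neither method is told a noise level or a number of corruptions. The guarantees therefore combine for every way of splitting an error into a small part and a sparse part.

\begin{corollary}[Mixed perturbations]\label{cor:mixed}
Suppose that $|d-\tilde d|\le\delta$ outside $k$ entries.
\begin{itemize}
\item[(i)] For the method of Theorem~\ref{thm:lip}, the outputs differ by at most $236j^2\delta$ after deleting a set of expected size at most $100k\,n^{\gamma_j}$.
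\item[(ii)] If $d$ is an ultrametric, nested single linkage on $\tilde d$ recovers $d$ within $(2j-1)\delta$ after deleting a set of expected size $O(k\,n^{\gamma_j}\log^6n)$.
\end{itemize}
\end{corollary}

\section{Conclusion}

The quadratic instability found in \cite{MRR} is shared by every method that amplifies noise by a factor less than three. Beyond that threshold, each two further units of amplification allow one more level of sampling, and no method achieves a better exponent. Two gaps remain. The bounds in Corollary~\ref{cor:stair} differ by logarithmic factors. For methods that are $K$-Lipschitz on all inputs, with $K$ large, we locate the optimal exponent only between $1+2^{-O(K)}$ and $1+2^{-\Omega(\sqrt K)}$.

\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:std}}

\emph{(i)} The heaviest edge on the MST path is a lightest edge across its fundamental cut, and every path between the endpoints crosses that cut. This gives the formula for $u_d$.

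For the second claim, let $T_0$ be the minimum spanning forest of the graph without the edited pair $f$. Every edge outside $T_0\cup\{f\}$ is heaviest on a cycle that avoids $f$, so it belongs to neither MST. Both MSTs therefore lie in $T_0\cup\{f\}$, and each omits at most one of its edges.

\emph{(ii)} The path definition of $u_d$ is $1$-Lipschitz in $d$ and fixes $u$. The bound on $\nu(d)$ follows from the triangle inequality.\qed

\subsection{Proof of Lemma~\ref{lem:pond}}

If $v(x,y)<r(x)$, the ultrametric inequality gives $v(x,p)=v(y,p)$ for every $p\in S$. Hence $x$ and $y$ have the same value of $r$, the same anchors and the same pond.

Claim (i) is trivial if $r(x)=0$. Otherwise the pond is the component of $x$ in the graph $\{d<r(x)\}$ on $W$. No pair meeting this component is edited. It is therefore also a component of $\{\tilde d<r(x)\}$, with the same weights. It avoids $S$, so $\tilde r(x)\ge r(x)$.

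In (ii), applying (i) in both directions gives $r(x)=\tilde r(x)$. If this value is zero, both ponds are $\{x\}$. Otherwise both are the component just described, and optimal paths between its points stay inside it.\qed

\subsection{Proof of Lemma~\ref{lem:ext}}

The second line of \eqref{eq:ext} defines an ultrametric on the set of ponds. Distances within the pond of $x$ are at most $r(x)$, and distances leaving it are at least $r(x)$. Thus $u^\pi$ is an ultrametric.

The bounds are immediate within a pond. For $x,y$ in different ponds,
\[
v(x,y)\le\max\{r(x),v(\pi x,\pi y),r(y)\}\le u^\pi(x,y).
\]
Also $r(x),r(y)\le v(x,y)$, so $v(\pi x,\pi y)\le v(x,y)$. Hence $u^\pi(x,y)\le v(x,y)+c$.\qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

\paragraph{A tree of bounded degree.}
Let $T$ be the MST of $d|_W$. Form a tree $\hat T$ whose nodes are the ordered pairs $(x,y)\in W^2$ with $x=y$ or $\{x,y\}\in T$. For each $x$, join the nodes $(x,y)$ in increasing order of $y$ by a path with edges of weight zero. For each $\{x,y\}\in T$, join $(x,y)$ to $(y,x)$ by an edge of weight $d(x,y)$.

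Identify $x$ with $(x,x)$. The tree $\hat T$ has fewer than $3n$ nodes and maximum degree at most three. The largest weight on a path extends $v$ to an ultrametric on its nodes. A \emph{patch} is a subtree with at most three edges leaving it. There are $O(n^3)$ patches. The \emph{gates} of a patch are the inner endpoints of its leaving edges.

\paragraph{The rule.}
Give each element of $V^2$ an independent nonnegative integer rank, with $\Pr(\text{rank}\ge\ell)=2^{-\ell}$. Call a node \emph{$\ell$-marked} if its rank is at least $\ell$. Let $Q_\ell$ consist of the $\ell$-marked nodes, together with the nodes that have three branches each containing an $\ell$-marked node. The \emph{$\ell$-pieces} are the singletons of $Q_\ell$ and the components of $\hat T-Q_\ell$.

These partitions become coarser as $\ell$ increases. They begin with singletons and end with the whole tree. Every piece is a patch. Indeed, suppose that a component of $\hat T-Q_\ell$ had three leaving edges. The median of their outer endpoints would lie in the component and would have a marked node in each branch. It would thus belong to $Q_\ell$, a contradiction.

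The \emph{leader} of a pond is its least point. Find the least $\ell$ for which the $\ell$-piece $P$ of the leader contains an anchor of the pond. Send the pond to the least such anchor, and say that it is \emph{decided at $(\ell,P)$}. This always defines an anchor map.

\paragraph{A likely event.}
Let $m=\lceil C_0\log n\rceil$ and $k=\lceil m/\rho\rceil$, where $C_0$ is a large absolute constant. With probability at least $1-n^{-3}$, the following hold for the trees of both inputs.
\begin{itemize}
\item[(a)] For every patch $P$ and node $b$, order $P\cap W$ by $v(\cdot,b)$, with ties broken by index. Every initial segment that avoids $S$ has at most $k$ points.
\item[(b)] Every node has rank less than $m$.
\item[(c)] For every $\ell<m$, a patch with no $(\ell+1)$-marked node has at most $m$ nodes that are $\ell$-marked.
\end{itemize}
To see this, note that the trees are independent of $S$ and of the ranks. Each of the $O(n^4)$ orders in (a) fails with probability at most $(1-\rho)^k\le e^{-m}$. Each node fails (b) with probability $2^{-m}$. Conditional on the $\ell$-marks, each instance of (c) fails with probability at most $2^{-m}$. A union bound suffices. Assume (a)--(c) from now on.

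A pond with more than one point is an initial segment avoiding $S$, in the order for the whole tree and any point $b$ of the pond. Hence every pond has at most $k$ points.

\paragraph{Few points are decided at one piece.}
Say that a pond \emph{escapes} a patch $P$ if its leader is in $P$ but none of its anchors is. We claim that the ponds escaping $P$ have at most $6k$ points in total.

First let $y$ belong to an escaping pond contained in $P$. The path from $y$ to an anchor passes through a gate $b$, so $v(y,b)\le r(y)$. Every $p\in S\cap P$ has $v(y,p)>r(y)$, and hence $v(b,p)>r(y)$. Thus $y$ precedes all points of $S$ in the order for $(P,b)$. There are at most $3k$ such points.

An escaping pond not contained in $P$ has a point $x$ and a gate $b$ with $v(x,b)<r(x)$. If $x'$ also satisfies $v(x',b)<r(x')$, then $v(x,x')<\max\{r(x),r(x')\}$, so $x$ and $x'$ share a pond. There are therefore at most three such ponds. This proves the claim.

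Next, an $(\ell+1)$-piece $P$ contains $O(m)$ pieces of level $\ell$. We may assume that $P$ is a component of $\hat T-Q_{\ell+1}$. By (c), it has at most $m$ nodes that are $\ell$-marked. Every other node of $Q_\ell\cap P$ has degree three in the subtree spanned by these nodes and the outer endpoints of the edges leaving $P$. That subtree has at most $m+3$ leaves. Thus $|Q_\ell\cap P|=O(m)$, and removing these nodes leaves $O(m)$ components.

A pond decided at $(\ell+1,P)$ escapes one of the $\ell$-pieces in $P$. A pond decided at a $0$-piece is a single point of $S$. Consequently,
\begin{equation}\label{eq:decided}
\text{the ponds decided at any one $(\ell,P)$ have $O(mk)$ points in total.}
\end{equation}
By (b), only the levels $0,\dots,m$ are used. A point of $S$ lies in one piece at each level, so its fibre has $O(m^2k)$ points. This proves (i).

\paragraph{Few pieces change.}
Regard the two trees as forests on $V^2$, with unused nodes isolated. By Lemma~\ref{lem:std}(i), one is obtained from the other by deleting $O(1)$ weighted edges and then inserting $O(1)$ weighted edges. The definition of $Q_\ell$ makes sense in each intermediate forest.

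Deleting an edge changes $Q_\ell$ in at most two nodes. Indeed, no node can enter $Q_\ell$. Root each new component at its endpoint of the deleted edge. A node that leaves $Q_\ell$ has marked nodes below both of its children and none outside its own subtree. It is therefore the lowest common ancestor of all marked nodes of its component, which is unique.

Hence the two versions of $Q_\ell$ differ in $O(1)$ nodes. Call an $\ell$-piece \emph{common} if it is an $\ell$-piece of both trees, with the same edges and weights. A piece is common unless it contains, or is adjacent to, one of these nodes or an endpoint of a changed edge. Degrees are at most three, so all but $O(1)$ pieces at each level are common.

At most $4k$ points have a pond, for either input, that meets the edited pair. By Lemma~\ref{lem:pond}, any other point can be disturbed only through its anchor. Suppose that its pond is decided at common pieces for both inputs. Within a common piece containing the leader, the anchors are the same for both inputs, because $r$ and the paths inside the piece are unchanged. Applying this at the lower of the two decision levels shows that the levels, the pieces and the chosen anchors agree.

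By \eqref{eq:decided}, at most $4k+O(m)\cdot O(mk)$ points are disturbed. Since $m^2k=O(\rho^{-1}\log^3n)$, this proves (ii).\qed

\subsection{An Exploration Lemma}

Let $\varnothing\ne H\subseteq W\subseteq V$ and $q\in W\setminus H$. Let $v$ be the subdominant ultrametric of $d|_W$, and put $\theta=\min_{p\in H}v(q,p)$. The \emph{exploration from $q$} starts with $R=\{q\}$ and regards $q$ as inspected. At each step it inspects the uninspected point of $V$ nearest to $R$ under $d$, with ties broken by index. It stops if that point is in $H$, and it adds the point to $R$ if it is in $W\setminus H$.

\begin{lemma}\label{lem:explore}
If $d(x,q')<\theta$ for some $q'\in W$ with $v(q,q')<\theta$, then $x$ is inspected before the stopping step.
\end{lemma}

\begin{proof}
Let $P$ be the component of $q$ in the graph $\{d<\theta\}$ on $W$. It avoids $H$. Suppose that $R\subseteq P$ and that $x$ is still uninspected. Some uninspected point is then at distance less than $\theta$ from $R$: take a suitable point of $P\setminus R$ if $R\ne P$, and take $x$ otherwise. So the next inspected point, if it lies in $W$, lies in $P$. The exploration continues and retains $R\subseteq P$.
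\end{proof}

\section{Proofs of Major Theorems and Corollaries}

\subsection{Proof of Theorem~\ref{thm:lower}}

Under either hypothesis the method has some finite magnitude constant $K$, so it fixes ultrametrics.

\paragraph{The linear bound.}
Fix distinct $x,y$, let $P=V\setminus\{x,y\}$, and take $0<\varepsilon<1/(2K)$. Let $d$ equal $1$ within $P$, let $d(x,p)=2-\varepsilon$ for $p\in P$, and put $y$ at distance $2$ from all other points. This is an ultrametric.

Obtain $\tilde d$ by lowering $d(x,y)$ to $1$. It is within $\varepsilon$ of the ultrametric that equals $1$ within $P$ and within $\{x,y\}$, and $2$ between them. Hence $\A(\tilde d)(x,y)<3/2<\A(\tilde d)(x,p)$ for every $p\in P$. This forces $\A(\tilde d)(x,p)=\A(\tilde d)(y,p)$. One of these two entries has changed for each $p$, and so has the entry at $\{x,y\}$. Thus $L\ge n-1$.

Put $\lambda=\lfloor(n/4)^{\gamma_j}\rfloor$. If $\lambda\le3$, then $n^{\gamma_j}<16$, and the linear bound implies the other bound. Assume that $\lambda\ge4$. Then $n\ge16$ and $\lambda\ge n^{\gamma_j}/5$.

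\paragraph{Blocks.}
Put $s_i=\lambda^{2^{j-i}-1}$ for $0\le i\le j$. Then $s_0\le n/4$ and $s_{i-1}=\lambda s_i^2\ge4s_i$. The \emph{order} of a word $w=(w_0,\dots,w_j)\in\{0,1\}^{j+1}$ is the largest $i$ with $w_i=1$; the zero word has order $0$.

Partition $V$ into blocks $V_w$, giving $s_i$ points to each word of order $i\ge1$. These blocks use $\sum_{i\ge1}2^is_i\le s_0$ points. Divide the remaining points as evenly as possible between the two words of order $0$. Each of them receives at least $n/4\ge s_0$ points.

Let $B_i(w)$ be the union of the blocks whose words agree with $w$ in coordinates $0,\dots,i$. If $w$ has order $i\ge1$, then
\begin{equation}\label{eq:size}
|B_i(w)|=s_i+\sum_{l>i}2^{l-i-1}s_l\le2s_i .
\end{equation}
Put $h=2j$. Let $d_0(x,y)=h-i$ if the words of $x$ and $y$ first differ in coordinate $i$. Give distinct points of the same block distance $h-j$. Then $d_0$ is an ultrametric.

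\paragraph{A random sequence of inputs.}
At stage $i$ we have an input $d_i$ and an ordered pair $(w,w')$ of distinct words of order at most $i$. We maintain
\begin{equation}\label{eq:inv}
d_i=h-i\text{ on }B_i(w)\times B_i(w'),\qquad
d_i=d_0\text{ within each of these two sets}.
\end{equation}
At stage $0$, take $w=0$ and $w'=(1,0,\dots,0)$.

Given the pair $(w,w')$ of stage $i-1$, let $w_+$ and $w'_+$ be obtained by setting coordinate $i$ to $1$. Form $d_i$ from $d_{i-1}$ by lowering all entries in $B_i(w_+)\times B_i(w'_+)$ to $h-i$. Then choose the pair of stage $i$ uniformly from
\[
(w,w_+),\qquad(w_+,w'_+),\qquad(w'_+,w').
\]
Each choice satisfies \eqref{eq:inv}. By \eqref{eq:size}, we have $\|d_i-d_{i-1}\|_0\le4s_i^2$. All off-diagonal values lie in $[j,2j]$, so every $d_i$ is a metric.

\paragraph{Separation survives with positive probability.}
Choose a uniform representative $z_w\in V_w$ for every word, independently of one another, of the choices above and of the seed. Say that an ultrametric $u$ \emph{separates} $(w,w')$ if
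\[
u(z_0,z_w)<h\le u(z_0,z_{w'}),
\]
where $z_0$ represents the zero word. Let $P_i$ be the probability that $\A(d_i)$ separates the pair of stage $i$. Since $\A(d_0)=d_0$, we have $P_0=1$.

Condition on the choices through stage $i-1$; these determine $d_{i-1}$ and $d_i$. For a nonzero word $w$ of order at most $i-1$, the pair $\{z_0,z_w\}$ is uniform over at least $ns_{i-1}/4$ entries. So the probability that $\A(d_{i-1})$ and $\A(d_i)$ disagree about separation of the pair of stage $i-1$ is at most
\[
2\cdot\frac{4Ls_i^2}{ns_{i-1}/4}=\frac{32L}{\lambda n}=:\eta .
\]
If $\A(d_i)$ separates $(w,w')$, it separates one of the three consecutive pairs in the sequence $w,w_+,w'_+,w'$. The next choice is independent of $\A(d_i)$ and of the representatives. Hence $P_i\ge(P_{i-1}-\eta)/3$, and
\begin{equation}\label{eq:Pj}
P_j\ge3^{-j}-\eta/2 .
\end{equation}
Each separation event concerns only one output. Any coupling of consecutive outputs that satisfies the extent bound would therefore give the same estimate.

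\paragraph{The magnitude bound forbids the final separation.}
Let $W_i$ be the union of the two sets in \eqref{eq:inv} at stage $i$. Then $W_0=V$. For $i\ge1$, the set $W_{i-1}$ has three parts: $W_i$ and two other sets of the form $B_i(\cdot)$.

Define $u^*$ to be $h-j$ between distinct points of $W_j$. For each $i\ge1$, let it equal $d_0$ within the two other parts of $W_{i-1}$, and $h-i+1$ between the three parts. Values within each part are at most $h-i$, so $u^*$ is an ultrametric.

Edits after stage $i$ lie inside $W_i$. Thus $d_j$ equals $h-i$ or $h-i+1$ between the three parts of $W_{i-1}$, and it equals $u^*$ on all remaining pairs. Subtract $1/2$ from the off-diagonal entries of $u^*$ to obtain an ultrametric $u$ with $\|d_j-u\|_\infty\le1/2$.

For the final pair $(w,w')$, we have $d_j(z_w,z_{w'})=h-j$ and $u(z_w,z_{w'})=h-j-1/2$. Therefore $\A(d_j)(z_w,z_{w'})$ is at most $h-j+(K-1)/2$ under the first hypothesis, and at most $h-j+\alpha/2$ under the second. In either case it is less than $h$. By the ultrametric inequality, $\A(d_j)$ cannot separate $(w,w')$.

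Hence $P_j=0$, and \eqref{eq:Pj} gives
\[
L\ge\frac{\lambda n}{16\cdot3^j}\ge\frac{n^{1+\gamma_j}}{80\cdot3^j}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $j\le n$. For larger $j$, use $n$ levels and note that $n^{\gamma_n}\le2$. Take $\Lambda\ge4$ from Lemma~\ref{lem:anchor} and put $\beta=2\Lambda$. Use the rule of that lemma at each level $i\ge2$, with independent seeds. The construction takes expected polynomial time.

\emph{(i)} Write $\nu=\nu(d)$. On $S_{i-1}$ we have
\[
v_i\le v_{i-1}\le d\le u_d+\nu\le v_i+\nu .
\]
Starting from $A_1=v_1$, Lemma~\ref{lem:ext} gives $v_i\le A_i\le v_i+(i-1)\nu$ by induction. Since $v_j=u_d$, this is the first claim. If $u$ is an ultrametric with $\|d-u\|_\infty=\delta$, then Lemma~\ref{lem:std}(ii) gives $u-\delta\le A_j\le u+(2j-1)\delta$.

\emph{(ii)} It suffices to treat one edited pair $f$. For several edits, apply them in a fixed order and take the union of the resulting sets.

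Let $I_i$ be the indicator of $f\subseteq S_i$. Put $M_1=S_1$ if $I_1=1$, and $M_1=\varnothing$ otherwise. For $i\ge2$, let $M_i$ consist of $\pi_i^{-1}(M_{i-1})$ and the points disturbed at level $i$. By \eqref{eq:ext} and induction, the two versions of $A_i$ agree on $S_i\setminus M_i$. Take $M=M_j$.

Conditional on $o$ and $S_i$, Lemma~\ref{lem:anchor} applies with $\rho=p_{i-1}/p_i$. No point is disturbed when $I_i=0$. Outside an event of probability at most $jn^{-3}$, we therefore have
\[
|M_i|\le\Lambda\frac{p_i}{p_{i-1}}\bigl(|M_{i-1}|+I_i\bigr)\qquad(2\le i\le j),
\]
and hence
\[
|M|\le\frac{\Lambda^{j-1}}{p_1}|M_1|+\sum_{i=2}^j\frac{\Lambda^{j-i+1}}{p_{i-1}}I_i .
\]
The exceptional event contributes at most $1$ to $\E|M|$, and the event $o\in f$ contributes at most $2$. Conditional on $o\notin f$, we have $\E I_i=p_i^2$ and
\[
\E|M_1|\le p_1^2(3+np_1)\le4p_1^3/p_0 .
\]
By \eqref{eq:rates},
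\[
\E|M|\le3+\sum_{i=1}^j\Lambda^{j-i+1}\frac{p_i^2}{p_{i-1}}
=3+2\Lambda^2g\sum_{i=1}^j2^{-(j-i)}\le3+4\Lambda^2g .
\]
At most $n|M|$ pairs meet $M$, which gives the extent bound.\qed

\subsection{Proof of Corollary~\ref{cor:stair}}

The choice of $j$ gives $2j-1\le K<2j+1$, so both theorems apply. If $2^j\le2\log n$, then $3^j\le4\log^2n$, and we use the second bound of Theorem~\ref{thm:lower}. Otherwise $n^{\gamma_j}\le2$, and we use $L\ge n-1$.

For approximation ratios, we have $2(j-1)\le\alpha<2j$, and the lower bound follows in the same way. For $j\ge2$, Theorem~\ref{thm:upper}(i) and $u_d\le d\le u_d+\nu(d)$ give
\[
\|\A(d)-d\|_\infty\le(j-1)\nu(d)\le2(j-1)\opt(d).
\]
For $j=1$, return a nearest ultrametric and use $L\le\binom n2$.

Finally, $j=\lceil\log\log n\rceil+1$ gives $n^{\gamma_j}\le2$. Conversely, if $L\le n(\log n)^{O(1)}$, then Theorem~\ref{thm:lower} gives $\log n\le2^j\cdot O(j+\log\log n)$. Thus $j\ge(1-o(1))\log\log n$, and $K\ge2j-1$.\qed

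\subsection{Proof of Theorem~\ref{thm:lip}}

Use the nested samples with $\beta=4$, and put $\varepsilon=1/(2j)$. Vector norms are sup norms. Maxima, minima, medians and addition of scalars act coordinatewise.

Call a symmetric nonnegative function $F$ \emph{min-transitive} if $F(x,z)\ge\min\{F(x,y),F(y,z)\}$ for all triples. For such a function,
\begin{equation}\label{eq:trunc}
F(x,x')\ge t\quad\Longrightarrow\quad
\min\{t,F(x,y)\}=\min\{t,F(x',y)\}\ \text{ for all }y .
\end{equation}

\paragraph{Step 1: common rows inside ponds.}
Fix a level $(S,W)$, with $v$ and $r$ as in Section~\ref{sec:ponds}. For $y\in W$, let $\varphi_y=d(y,\cdot)|_S$. With all indices ranging over $W$, define
\begin{align*}
\Delta(x,y)&=(r(x)-v(x,y))_+,\\
\omega(x)&=\max_{y,z}\min\{\|\varphi_y-\varphi_z\|,\ \Delta(x,y),\ \Delta(x,z)\},\\
\Gamma(x,y)&=(\Delta(x,y)-2\omega(x))_+,\\
b_x&=\max_y\Bigl[\min\{\varphi_y,\varphi_x+\omega(x)\}-(2\omega(x)-\Delta(x,y))_+\Bigr].
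\end{align*}
Here $\Delta$ is the depth at which two points meet within their pond, and $\omega$ measures disagreement among nearby rows. By Lemma~\ref{lem:pond}, $\Delta$ is symmetric and min-transitive.

If $t=\Delta(x,x')>\omega(x)$, then \eqref{eq:trunc} gives $\min\{t,\omega(x)\}=\min\{t,\omega(x')\}$, so $\omega(x')=\omega(x)$. It follows that $\Gamma$ is also symmetric and min-transitive.

Suppose that $\Gamma(x,x)>0$. In the formula for $b_x$, the term $y=x$ equals $\varphi_x$. A term with $\Delta(x,y)\le\omega(x)$ is at most $\varphi_x$. If $\Delta(x,y)>\omega(x)$, the definition of $\omega$ gives $\|\varphi_y-\varphi_x\|\le\omega(x)$. Hence
\begin{equation}\label{eq:b}
b_x=\max_{y:\,\Delta(x,y)>\omega(x)}\bigl[\varphi_y-(2\omega(x)-\Delta(x,y))_+\bigr].
\end{equation}
Together with \eqref{eq:trunc}, this shows that
\begin{equation}\label{eq:common}
\Gamma(x,x')>0\quad\Longrightarrow\quad b_x=b_{x'}\ge\varphi_{x'} .
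\end{equation}
The row $\Gamma(x,\cdot)$ depends only on the pond of $x$, on $r$ and $v$ there, and on the rows $\varphi_y$ of its points. By \eqref{eq:b}, the same holds for $b_x$ when $\Gamma(x,x)>0$.

\paragraph{Step 2: moving an arbitrary row.}
For $a\in\mathbb R_{\ge0}^W$ and $q\in W$, define
\begin{align*}
t_a(q)&=(\Gamma(q,q)-a(q))_+,\\
\kappa(a)&=\max_{q,q'}\bigl(\min\{t_a(q),t_a(q')\}-\Gamma(q,q')\bigr)_+,\\
t'_a(q)&=(t_a(q)-\kappa(a))_+,\qquad \mu(a)=\max_qt'_a(q).
\end{align*}
Then
\begin{equation}\label{eq:consistent}
\min\{t'_a(q),t'_a(q')\}\le\Gamma(q,q').
\end{equation}
By \eqref{eq:common}, all $q$ in the support of $t'_a$ have the same nonnegative vector $b_q$. Using any such $q$, define
\begin{equation}\label{eq:sigma}
\sigma a=\operatorname{median}\bigl\{a|_S-\varepsilon\mu(a),\ b_q,\ a|_S+\varepsilon\mu(a)\bigr\}\in\mathbb R_{\ge0}^S .
\end{equation}
If the support is empty, every $q$ gives $\sigma a=a|_S$, and we use that value. Finally, put
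\begin{align*}
t''_a(q)&=\bigl(t'_a(q)-\|a|_S-b_q\|/\varepsilon\bigr)_+,\\
D(a,a')&=\max_{q,q'}\min\{t''_a(q),\ \Gamma(q,q'),\ t''_{a'}(q')\}.
\end{align*}
Since $t''_a\le t'_a$, inequality \eqref{eq:consistent} and min-transitivity of $\Gamma$ show that $D$ is min-transitive. If $t''_a(q)>0$, then $\sigma a=b_q$. Therefore
\begin{equation}\label{eq:glue}
D(a,a')>0\quad\Longrightarrow\quad\sigma a=\sigma a' .
\end{equation}

\paragraph{Step 3: the method.}
Write $\sigma_i$ and $D_i$ for these objects at level $i$. Define
\[
G_0(a,a')=\max\{a(o),a'(o)\},\qquad
G_i(a,a')=G_{i-1}(\sigma_ia,\sigma_ia')-D_i(a,a').
\]
Let $a_x^j=d(x,\cdot)$ and $a_x^{i-1}=\sigma_ia_x^i$. For $x\ne y$, return
\[
\A(d)(x,y)=G_j(a_x^j,a_y^j)_+ .
\]
All these formulas can be evaluated in polynomial time.

We check by induction that $G_i(a,a'')\le\max\{G_i(a,a'),G_i(a',a'')\}$ for all triples. This is clear for $G_0$. If $D_i(a,a')$ and $D_i(a',a'')$ both vanish, use the inequality for $G_{i-1}$. If both are positive, use \eqref{eq:glue} and min-transitivity. If only $D_i(a,a')$ is positive, then
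\[
G_i(a,a'')\le G_{i-1}(\sigma_ia',\sigma_ia'')=G_i(a',a'').
\]
The remaining case is symmetric. Hence $\A(d)$ is an ultrametric.

\paragraph{Step 4: ultrametrics are fixed.}
Let $d$ be an ultrametric. For $x,y\in V$, put
\[
r_i(x)=\min_{p\in S_i}d(x,p),\qquad h_i(x,y)=\max\{d(x,y),r_i(x),r_i(y)\}.
\]
At level $i$, the formula $\Delta(x,y)=(r_{i-1}(x)-d(x,y))_+$ extends $\Delta$ to a min-transitive function on $V$. Points with $\Delta(x,y)>0$ have identical rows on $S_{i-1}$. Thus $\omega=0$, $\Gamma=\Delta$ and $b_q=\varphi_q$.

For $a=d(x,\cdot)|_{S_i}$, we obtain $t_a=\Delta(x,\cdot)$, $\kappa(a)=0$, $t''_a=t_a$ and $\sigma_ia=a|_{S_{i-1}}$. So $a_x^i=d(x,\cdot)|_{S_i}$ for all $i$. Taking $q$ and $q'$ nearest to $x$ and $y$ in the definition of $D_i$ gives
\[
D_i(a_x^i,a_y^i)=\min\{\Delta(x,y),\ r_{i-1}(x)-r_i(x),\ r_{i-1}(y)-r_i(y)\}.
\]
This equals $h_{i-1}(x,y)-h_i(x,y)$. Indeed, if $\Delta(x,y)>0$, then $h_{i-1}(x,y)=r_{i-1}(x)=r_{i-1}(y)$. If $\Delta(x,y)=0$, then $h_{i-1}(x,y)=h_i(x,y)=d(x,y)$. Since $G_0(a_x^0,a_y^0)=h_0(x,y)$, the sum telescopes to $\A(d)=h_j=d$.

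\paragraph{Step 5: proof of (i).}
Fix the seed, and let $d$ move along a line segment at unit speed in the sup norm. The functions $v,r,\varphi_y$ are $1$-Lipschitz. Hence $\Delta$ and $\omega$ are $2$-Lipschitz, $\Gamma$ is $6$-Lipschitz, and $b_q$ is $9$-Lipschitz. All are piecewise affine.

Suppose that $a=a_x^i$ is piecewise affine and $c_i$-Lipschitz, starting with $c_j=1$. Then $t_a$ has constant $c_i+6$, $\kappa$ has constant $c_i+12$, and $t'_a$ and $\mu$ have constant $2(c_i+9)$.

The vector $\sigma_ia$ is continuous. Near a point with $\mu>0$, one fixed $q$ can be used in \eqref{eq:sigma}. At a point with $\mu=0$, use $\|\sigma_ia-a|_S\|\le\varepsilon\mu$. Thus $\sigma_ia$ is a continuous selection from the finitely many piecewise affine expressions in \eqref{eq:sigma}. It is piecewise affine, and we may take
\[
c_{i-1}=\max\{9,\ c_i+2\varepsilon(c_i+9)\}.
\]
It follows that $c_i+9\le18(1+1/j)^j<49$ for every $i$.

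Each $t''_a$, and hence each $D_i(a_x^i,a_y^i)$, has constant at most $49(2+1/\varepsilon)=98(j+1)$. Each output entry therefore has constant at most $40+98j(j+1)\le236j^2$.

\paragraph{Step 6: the points affected by an edit.}
Again it suffices to edit one pair $f$. If $o\in f$, take $M=V$; this contributes $2$ to $\E|M|$. Condition from now on on a root $o\notin f$, and let $l\ge1$ be least with $f\subseteq S_l$.

Levels below $l$ do not see the edit. At a level $i\ge l$, let $X$ and $\tilde X$ be the unions of the ponds meeting $f$ for the two inputs. Call $a$ \emph{exposed} if $a(q)<r(q)$ for some $q\in X$, or $a(q)<\tilde r(q)$ for some $q\in\tilde X$.

Suppose that $a$ is not exposed. By Lemma~\ref{lem:pond}(i), we have $a(q)\ge\max\{r(q),\tilde r(q)\}$ throughout $X\cup\tilde X$. Since $\Gamma(q,q)\le r(q)$, the function $t_a$ vanishes on $X\cup\tilde X$ for both inputs. Outside that set, the relevant data of Step~1 agree, by Lemma~\ref{lem:pond}(ii). So $\sigma_ia$ is the same for both inputs, and so is $D_i$ between two unexposed vectors.

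At levels $i>l$, the endpoints of $f$ are singleton ponds with $r=0$, so no vector is exposed. For $x\notin f$, the vector $a_x^l$ is therefore the same for both inputs. We may take $M$ to consist of $f$ and the points $x\notin f$ for which $a_x^l$ is exposed.

\paragraph{Step 7: counting exposed points.}
Fix a level $l$, one of the two inputs, and an endpoint $y\in f$. Condition on $f\subseteq S_l$, without requiring $l$ to be least. Let $N$ count the points $x$ for which $a_x^l(q)<r(q)$ for some $q$ in the level-$l$ pond of $y$. We claim that
\begin{equation}\label{eq:N}
\E N\le3\cdot2^{j-l}/p_{l-1}.
\end{equation}

We define thresholds $\theta_i:S_i\to\mathbb R_{\ge0}$ for $i\ge l$. Call a vector on $S_i$ \emph{low} if some coordinate is strictly below its threshold. Let $Z_i$ be the set of $x\in V$ whose original row $d(x,\cdot)|_{S_i}$ is low.

Put $\theta_l=r(y)$ on the pond of $y$, and $\theta_l=0$ elsewhere. For $i>l$, put $H_i=S_{i-1}\cup(S_i\setminus Z_{i-1})$ and
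\[
\theta_i(q)=\begin{cases}
\theta_{i-1}(q)&q\in S_{i-1},\\
\min_{p\in H_i}v_i(q,p)&q\in S_i\setminus S_{i-1}.
\end{cases}
\]

For $i>l$, if $\sigma_ia$ is low, then $a$ is low. To prove this, suppose that $(\sigma_ia)(p)<\theta_{i-1}(p)$. We are done if $a(p)<\theta_{i-1}(p)$. Otherwise, \eqref{eq:sigma} gives a point $q$ with $a(q)<\Gamma(q,q)$ and $b_q(p)<\theta_{i-1}(p)$. Every $z\in S_i$ with $v_i(q,z)\le a(q)$ then has $\Gamma(q,z)>0$. Such a point lies outside $S_{i-1}$, and \eqref{eq:common} gives $d(z,p)\le b_q(p)$, so $z\in Z_{i-1}$. Thus no such $z$ lies in $H_i$, and $a(q)<\theta_i(q)$, as required.

Since $a_x^j$ is the original row of $x$, it follows that $N\le|Z_j|$.

We first bound $Z_l$. For $l=1$, use $|Z_1|\le n\le1/p_0$. For $l\ge2$, condition also on the labels of the two endpoints of $f$. If $y\in S_{l-1}$, then $Z_l$ is empty. Otherwise, explore from $y$ with $W=S_l$ and $H=S_{l-1}$. By Lemma~\ref{lem:explore}, all of $Z_l$ is inspected before the stop. Given the earlier steps, each inspected point outside $f$ stops the exploration with probability at least $p_{l-1}$. In all cases,
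\[
\E|Z_l|\le2+1/p_{l-1}\le3/p_{l-1}.
\]

For $i>l$, condition on $S_0,\dots,S_{i-1}$, which determine $Z_{i-1}$. The remaining points enter $S_i$ independently with a common probability $\rho>0$. A point $x\in Z_i\setminus Z_{i-1}$ satisfies $d(x,q)<\theta_i(q)$ for some $q\in Z_{i-1}\setminus S_{i-1}$ that enters $S_i$. By Lemma~\ref{lem:explore}, the point $x$ is inspected in the exploration from $q$ with $W=S_i$ and $H=H_i$.

A fixed $q$ enters with probability $\rho$. Given that it does, each inspected point outside $Z_{i-1}$ stops the exploration with conditional probability at least $\rho$. So $q$ contributes at most $\rho\cdot\rho^{-1}=1$ new point in expectation. Hence $\E|Z_i|\le2\,\E|Z_{i-1}|$, and \eqref{eq:N} follows.

Finally, $f\subseteq S_l$ has probability $p_l^2$. Sum \eqref{eq:N} over the levels, the two inputs and the two endpoints. With \eqref{eq:rates} and $\beta=4$, this gives
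\[
\E|M|\le4+12\sum_{l=1}^j2^{j-l}\frac{p_l^2}{p_{l-1}}
=4+48g\sum_{l=1}^j2^{-(j-l)}\le100g .
\]
This proves (ii).\qed

\subsection{Proof of Corollary~\ref{cor:mixed}}

Let $d'$ agree with $d$ on the $k$ exceptional entries and with $\tilde d$ elsewhere. Then $\|d-d'\|_\infty\le\delta$ and $\|d'-\tilde d\|_0\le k$. Apply part (i) of the relevant theorem to $(d,d')$, and part (ii) to $(d',\tilde d)$.\qed

\end{document}
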